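# The Exact Worst-Case Residual of the Krasnoselski Iteration for Variational–Hemivariational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Krasnoselski scheme that Sofonea proposed for an elliptic variational–hemivariational inequality with a bounded constraint set, when the smallness condition holds with equality. The scheme is an under-relaxed proximal point method. In a Hilbert space of dimension at least two, for every constant relaxation parameter $\omega\in(0,1]$ and every number $N$ of steps, we find the largest possible ratio of the final residual to the initial distance from the solution set. It equals $1/(1+\omega N)$ for $\omega\le 3/(N+2)$. Its square equals $N^N/(\omega(2-\omega)(N+1)^{N+1})$ above an explicit threshold $\omega_N^*<10/(3(N+2))$. Between the two thresholds it exceeds both expressions and is given by a minimization in one real variable. Planar inequalities attain all these values. The result also gives the exact rate of the Krasnoselski–Mann iteration for nonexpansive maps in Hilbert spaces with constant parameter below $1/2$, the range not covered by Lieder's theorem.

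**Keywords:** variational–hemivariational inequality; resolvent; Krasnoselski iteration; under-relaxation; error estimate; lower bound

**MSC:** 47H05; 47H09; 47J25; 49J40; 65K15

## 1. Introduction

Many contact problems lead to inequalities that contain both a convex function and a nonconvex locally Lipschitz function [1]. In a real Hilbert space $H$, the basic elliptic problem of this kind is to find

$$u\in K,\qquad (Au,v-u)+\psi(v)-\psi(u)+g^0(u;v-u)\ge (f,v-u)\quad\forall\, v\in K. \tag{1}$$

Here $A$ is strongly monotone with constant $m_A$, $\psi$ is convex, and $g^0$ is the Clarke directional derivative of a function whose nonconvexity is measured by a constant $\alpha_g$.

The usual theory assumes $m_A>\alpha_g$. Sofonea [2] showed that equality is enough for existence when $K$ is bounded, by describing the solutions as the fixed points of a resolvent $J$. For this critical case he proposed the scheme

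$$u_0\in K,\qquad u_{k+1}=(1-\omega)u_k+\omega Ju_k \tag{2}$$

with $0<\omega<1$, and singled out $\omega=1/2$ [2, Example 2]. Error estimates are among the open problems that close his paper.

We measure the error by the residual $u_N-Ju_N$. Up to the resolvent parameter, this is a change of the load $f$ that makes $Ju_N$ an exact solution. Let $\tau_N(\omega)$ be the least constant such that

$$\|u_N-Ju_N\|\le \tau_N(\omega)\operatorname{dist}(u_0,\mathcal S) \tag{3}$$

for all critical inequalities (1) and all $u_0\in K$, where $\mathcal S$ is the solution set.

Several results on general monotone operators bear on this constant. The standard estimate is $\tau_N(\omega)^2\le 1/(\omega(2-\omega)(N+1))$; see [3,4]. For the unrelaxed method, Gu and Yang [5] obtained the exact rate, which is attained by a plane rotation. Lieder [6, Theorem 4.9] treated the iteration $u_{k+1}=(1-t)u_k+tTu_k$ for nonexpansive $T$ and $t\ge 1/2$. With $T=2J-I$ and $\omega=2t$, his constant is

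$$\left(\frac{N^N}{\omega(2-\omega)(N+1)^{N+1}}\right)^{1/2}\qquad\text{for } 1\le\omega\le 1+\sqrt{N/(N+1)}. \tag{4}$$

For subdifferentials of convex functions and $\omega\le1$, the exact constant is $1/(1+\omega N)$, by the analysis of gradient descent in [7]. Sharp bounds in general normed spaces, in terms of the diameter, are given in [8,9]. Since (2) averages a map that is already a resolvent, it corresponds to $t<1/2$. To our knowledge, the exact Hilbert space rate in this range was not known.

We determine $\tau_N(\omega)$ throughout this range. The rate for subdifferentials remains valid without any symmetry assumption exactly as long as $\omega(N+2)\le3$. Formula (4) remains exact down to a threshold $\omega_N^*$ with $N\omega_N^*\to3.217\ldots$. In between, a skew-symmetric operator with a unilateral constraint is worse than both.

Our upper bounds come from weighted sums of monotonicity inequalities, as in the performance estimation method [10,11]. The examples in the two outer ranges are the known ones. The new ingredients are the intermediate example and the weights. Besides consecutive iterates, the weights compare earlier iterates with the last one, a device used for gradient norms in [12].

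Section 2 fixes the assumptions. Section 3 studies a family of planar spirals, from which Section 4 builds the extremal inequalities. Section 5 constructs the weights, Section 6 proves the main theorem, and Section 7 concludes.

## 2. Preliminaries

Throughout, $\dim H\ge2$, $N\ge1$ and $0<\omega\le1$. We call (1) *critical* if its data satisfy the assumptions of [2, Theorem 5(a)]:

- $K\subset H$ is nonempty, closed, convex and bounded, and $f\in H$;
- $A:H\to H$ is demicontinuous and strongly monotone with constant $m_A>0$;
- $\psi:H\to\mathbb R$ is convex and lower semicontinuous;
- $g:H\to\mathbb R$ is locally Lipschitz and $g^0(v_1;v_2-v_1)+g^0(v_2;v_1-v_2)\le\alpha_g\|v_1-v_2\|^2$ for all $v_1,v_2$, with $\alpha_g=m_A$.

We write $\partial$ and $\partial^c$ for the Clarke and convex subdifferentials, and $I_K$ for the indicator function of $K$.

**Proposition 1** ([2, Propositions 7 and 8, Theorem 5(a)]). *If (1) is critical, then $\mathcal M=A+\partial g+\partial^c(\psi+I_K)-f$ is maximal monotone with domain $K$. Its zeros form the solution set $\mathcal S$ of (1), which is nonempty.*

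We fix $\lambda>0$ and put $J=(I+\lambda\mathcal M)^{-1}$.

For arbitrary vectors $x_0,r_0,\dots,r_N$, define $x_{k+1}=x_k-\omega r_k$ and $p_k=x_k-r_k$. Put $E_k=(p_k,r_k)$ and, for $k<l$,

$$E_{kl}=(p_k-p_l,r_k-r_l)=\omega(r_k+\dots+r_{l-1},\,r_k-r_l)-\|r_k-r_l\|^2. \tag{5}$$

**Definition 1.** *The family $(x_0,r_0,\dots,r_N)$ is $\omega$-monotone if all the numbers $E_k$ and $E_{kl}$ are nonnegative.*

Let $(u_k)$ satisfy (2) and let $u^*\in\mathcal S$. Then $x_0=u_0-u^*$ and $r_k=u_k-Ju_k$ form an $\omega$-monotone family, because $p_k=Ju_k-u^*$ and $r_k\in\lambda\mathcal MJu_k$.

A positive semidefinite real quadratic form stays nonnegative when its variables are replaced by vectors and its products by inner products. We recognize such forms by the following standard fact.

**Proposition 2.** *Let $Z$ be a real symmetric matrix with nonpositive off-diagonal entries. If $Zv=0$ for a vector $v$ with positive entries, then $Z$ is positive semidefinite.*

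**Proof.** We have $r^TZr=\sum_{k<l}|Z_{kl}|\,v_kv_l\,(r_k/v_k-r_l/v_l)^2$. □

## 3. A Parametric Spiral

Put $\kappa=\omega(2-\omega)$ and $\gamma=(2-\omega)/\omega\ge1$. For a parameter $y>0$, let

$$\zeta=1+iy,\qquad z=1-\omega/\zeta,\qquad \beta=\arg\zeta,\qquad\theta=\arg z.$$

Then

$$\zeta+\bar\zeta=2,\qquad \zeta z=\zeta-\omega,\qquad |\zeta z|^2=|\zeta|^2-\kappa,\qquad \zeta(1-z^j)=\omega\sum_{l=0}^{j-1}z^l. \tag{6}$$

In particular $0<|z|<1$, both angles are positive, and $\beta+\theta=\arg(\zeta-\omega)\le\pi/2$. We also set

$$\sigma_j=\operatorname{Im}z^j,\qquad s_n=\sum_{j=1}^n\sigma_j,\qquad M_n=\sum_{j=1}^n(j-\gamma)\sigma_j .$$

If $n\ge1$ and $n\theta\le\pi/2$, then $\sigma_1,\dots,\sigma_n$ are positive. In that case we define the mean $\mu_n=s_n^{-1}\sum_{j=1}^nj\sigma_j$, so that $M_n=s_n(\mu_n-\gamma)$. We put $s_0=\mu_0=0$.

**Proposition 3.** (a) *For every $n\ge0$,*

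$$\omega^2M_n=\big(|\zeta|^2-(n+1)\kappa\big)\sigma_n+n\omega\operatorname{Im}(z^n\bar\zeta). \tag{7}$$

(b) *If $j\ge1$ and $j\theta\le\pi/2$, then*

$$(\mu_j-\mu_{j-1})s_{j-1}=(j-\mu_j)\sigma_j,\qquad 0<\mu_j-\mu_{j-1}\le1. \tag{8}$$

(c) *If $n\ge2$ and $n\theta\le\pi/2$, then $\mu_n<(2n+1)/3$.*

**Proof.** (a) Let $R_n$ be the right side of (7), so $R_0=0$. By (6),

$$z\big(|\zeta|^2-(n+1)\omega\zeta\big)=|\zeta|^2-(n+1)\kappa+n\omega\bar\zeta .$$

Hence $R_{n-1}=\operatorname{Im}[z^n(|\zeta|^2-n\omega\zeta)]$, and

$$R_n-R_{n-1}=\big(2n\omega-(n+1)\kappa\big)\sigma_n=\omega^2(n-\gamma)\sigma_n .$$

(b) The case $j=1$ is clear, so let $j\ge2$. The relation $\mu_js_j=\mu_{j-1}s_{j-1}+j\sigma_j$ gives the equality in (8). It also gives

$$\mu_j-\mu_{j-1}=\frac{\sigma_j}{s_j}(j-\mu_{j-1})=\frac{\sigma_j}{s_j}\cdot\frac{s_1+\dots+s_{j-1}}{s_{j-1}}>0 .$$

Since $\sigma_l^2-\sigma_{l-1}\sigma_{l+1}=|z|^{2l}\sin^2\theta>0$, the ratio $\sigma_{l-1}/\sigma_l$ increases for $l\le j$. The recursion

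$$\frac{s_l}{\sigma_l}=1+\frac{\sigma_{l-1}}{\sigma_l}\cdot\frac{s_{l-1}}{\sigma_{l-1}}\qquad(l\ge2)$$

then shows by induction that $s_l/\sigma_l$ increases for $l\le j$. Thus $s_1+\dots+s_{j-1}\le(s_j/\sigma_j)s_{j-1}$, which is the upper bound.

(c) The numbers $j\,(j-(2n+1)/3)$, $1\le j\le n$, have sum zero and change sign once, from negative to positive. Multiplying them by the strictly decreasing numbers $\sigma_j/j$ gives a negative sum. □

Now let $N\ge2$. Since $x\cot x$ decreases on $(0,\pi)$, the function

$$R(\vartheta)=\frac{\sin((N+1)\vartheta)}{\sin N\vartheta}$$

decreases strictly on $(0,\pi/(2N)]$, from $(N+1)/N$ to a value below $1$. We may therefore define $\theta_N\in(0,\pi/(2N))$ and $\omega_N^*\in(0,2)$ by

$$R(\theta_N)=\sqrt{\frac{N+1}{N}},\qquad \frac{\omega_N^*}{2-\omega_N^*}=2N+1-2\sqrt{N(N+1)}\cos\theta_N. \tag{9}$$

For $3/(N+2)\le\omega\le1$, put

$$y_0=\sqrt{(N+1)\kappa-1}\ge1,\qquad \rho_0=\left(\frac{\kappa(N+1)^{N+1}}{N^N}\right)^{1/2},$$

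$$\Phi(y)=\operatorname{Re}(\zeta z^{-N})=1+\omega\sum_{j=1}^N\operatorname{Re}z^{-j}. \tag{10}$$

At $y=y_0$ we have $|\zeta|^2=(N+1)\kappa$, $|z|^2=N/(N+1)$ and $|\zeta z^{-N}|=\rho_0$.

**Proposition 4.** *Let $N\ge2$ and $3/(N+2)\le\omega\le1$.*

(a) *If $\omega\ge\omega_N^*$ and $y=y_0$, there is $n\in\{1,\dots,N\}$ with $n\theta\le\pi/2$ and $M_n\ge0$.*

(b) *If $3/(N+2)<\omega<\omega_N^*$, then $\Phi$ attains its minimum over $[y_0,\infty)$ at some $y_1>y_0$. At $y_1$ we have $N\theta<\beta$, $M_N=0$ and $0<\Phi(y_1)<\min\{\rho_0,1+\omega N\}$.*

(c) *We have $3<(N+2)\omega_N^*<10/3$. Moreover, $N\omega_N^*\to\frac12+2\xi^2=3.217\ldots$, where $\xi\in(0,\pi/2)$ solves $\tan\xi=2\xi$.*

**Proof.** Take $y=y_0$. Then $(N+1)|1-z|^2=1/\gamma$, that is,

$$\frac{\omega}{2-\omega}=2N+1-2\sqrt{N(N+1)}\cos\theta .$$

So $\omega\ge\omega_N^*$ if and only if $\theta\ge\theta_N$. If $N\theta\ge\pi/2$, then both $\theta>\theta_N$ and $N\theta>\beta$. If $N\theta<\pi/2$, then $N\theta-\beta$ has the sign of

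$$\operatorname{Im}\big(z^N(1-z)\big)=|z|^N\sin(N\theta)\,\big(1-|z|R(\theta)\big),$$

which is the sign of $\theta-\theta_N$. Consequently,

$$\omega\ge\omega_N^*\iff N\theta\ge\beta\ \text{ at } y=y_0. \tag{11}$$

(a) Let $n$ be the least integer with $n\theta\ge\beta$. Then $1\le n\le N$ and $n\theta<\beta+\theta\le\pi/2$. Both terms on the right of (7) are nonnegative.

(b) For $y\ge1$, the angle $\beta$ increases and $\tan\theta=\omega y/(y^2+1-\omega)$ decreases. By (11), $N\theta<\beta$ on $[y_0,\infty)$, so $\Phi>0$ there and $\Phi(y_0)<\rho_0$. Differentiation and (7) give

$$\Phi'(y)=-\operatorname{Im}\Big[z^{-N}\Big(1-\frac{N\omega}{\zeta-\omega}\Big)\Big]=\frac{\omega^2M_N}{|z|^{2N}|\zeta-\omega|^2}.$$

By (7), $M_N<0$ at $y_0$. As $y\to\infty$ we have $z\to1$, hence $\Phi(y)\to1+\omega N$ and $M_N/\sigma_1\to\sum_{j=1}^N(j-\gamma)j$. The last limit is positive because $\gamma<(2N+1)/3$. Thus $\Phi$ initially decreases and eventually increases to $1+\omega N$. The assertions follow.

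(c) If $\omega_N^*\le3/(N+2)$, then (a) applies with $\omega=3/(N+2)$. It gives $n\le N$ with $\mu_n\ge\gamma=(2N+1)/3$. This contradicts Proposition 3(c) if $n\ge2$, and $\mu_1=1$ if $n=1$.

For the upper bound, put $h=N+\frac12\ge\frac52$ and $\varepsilon=(\sqrt{N+1}-\sqrt N)^2$. Then $1/(4h)\le\varepsilon\le1/(4h-1)$. The function

$$\frac{R(\vartheta)-1}{R(\vartheta)+1}=\tan(\vartheta/2)\cot(h\vartheta)$$

is decreasing and equals $\varepsilon$ at $\theta_N$. At $\vartheta=3\pi/(8h)$ it is less than $1/(4h)$, since

$$4h\tan(\vartheta/2)\le10\tan(3\pi/40)<2.41<\tan(3\pi/8).$$

Hence $h\theta_N<3\pi/8$, and

$$\frac{\omega_N^*}{2-\omega_N^*}=\varepsilon+4\sqrt{N(N+1)}\sin^2\frac{\theta_N}2\le\frac1h\Big(\frac5{18}+\frac{9\pi^2}{64}\Big)<\frac5{3h}. \tag{12}$$

This yields $\omega_N^*<10/(3h+5)<10/(3(N+2))$.

Finally, every limit point $\xi$ of $h\theta_N$ satisfies $\tan\xi=2\xi$. Along the corresponding subsequence, the equality in (12) gives $N\omega_N^*\to\frac12+2\xi^2$. The lower bound on $\omega_N^*$ excludes $\xi=0$, and the remaining root is unique. □

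## 4. Three Extremal Inequalities

Identify a plane in $H$ with $\mathbb C$. In all three examples we take

$$\psi=0,\qquad g(v)=-\tfrac12\|v\|^2,\qquad A=I+S,$$

where $S$ is skew-symmetric and vanishes on $\mathbb C^\perp$. The set $K\subset\mathbb C$ is compact and convex and contains $0$. Then (1) is critical, with $m_A=\alpha_g=1$, and $\mathcal M=S-f+\partial^cI_K$.

If $p\in K$ and $u-p=\lambda(Sp-f)$, then $Ju=p$. If $(f,v)\le0$ for all $v\in K$, then $0\in\mathcal S$. In each example these two facts show that the given points satisfy (2), that $0\in\mathcal S$, and that $\|u_N-Ju_N\|=1$. Therefore $\tau_N(\omega)\ge1/\|u_0\|$.

**Example 1** (translation). Take $S=0$, $f=-1/\lambda$ and $K=[0,1+\omega N]$. For $0\le k\le N$,

$$u_k=1+\omega(N-k),\qquad Ju_k=u_k-1 .$$

Hence $\tau_N(\omega)\ge1/(1+\omega N)$.

**Example 2** (rotation, as in [5,6]). Let $N\ge2$, $\omega\ge3/(N+2)$ and $y=y_0$. Take $Sv=v/(i\lambda y)$ on $\mathbb C$, $f=0$, and $K=\{v\in\mathbb C:|v|\le\rho_0\}$. Then

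$$u_k=\zeta z^{k-N},\qquad Ju_k=iyz^{k-N}.$$

Hence $\tau_N(\omega)\ge1/\rho_0$.

**Example 3** (rotation with a unilateral constraint). In the setting of Proposition 4(b), let $y=y_1$ and $d=\operatorname{Im}(\zeta z^{-N})$. Then $d>0$ because $N\theta<\beta$. Take $Sv=v/(i\lambda y)$ on $\mathbb C$ and $f=-d/(\lambda y)$. Let $K$ be the intersection of $\{\operatorname{Re}v\ge0\}$ with a large closed disc centred at $0$. For $0\le k\le N$,

$$u_k=\zeta z^{k-N}-id,\qquad Ju_k=iyz^{k-N}-id .$$

Indeed, the second point has real part $y|z|^{k-N}\sin((N-k)\theta)\ge0$, so it lies in $K$. Also $u_0=\Phi(y_1)\in K$. Hence $\tau_N(\omega)\ge1/\Phi(y_1)$.

## 5. A Weighted Monotonicity Inequality

Let $N\ge2$. We treat two cases together:

- **Case I:** $\omega_N^*\le\omega\le1$ and $y=y_0$.
- **Case II:** $3/(N+2)<\omega<\omega_N^*$ and $y=y_1$.

In both, $\delta=(|\zeta|^2-(N+1)\kappa)/\omega$ is nonnegative, and $\delta=0$ in Case I. Let $m$ be the least positive integer with $M_m\ge0$. Propositions 3 and 4 give

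$$m\le N,\qquad m\theta\le\pi/2,\qquad\mu_{m-1}<\gamma\le\mu_m .$$

In Case II, $m=N$ and $\mu_N=\gamma$.

Put $\nu_j=\mu_j$ for $0\le j<m$ and $\nu_j=\gamma$ for $m\le j\le N$. The increments $\pi_j=\nu_j-\nu_{j-1}$ lie in $[0,1]$ by (8), have sum $\gamma$, and vanish for $j>m$. We read $\pi_j/\sigma_j$ as $0$ when $j>m$. For $0\le k<N$ and $j=N-k$, define

$$F_k=\sum_{l=j}^N(1-\pi_l),\qquad b_k=\frac{yF_k}{|z|^{2k}\sigma_1},\qquad c_k=\frac{y\pi_j}{|z|^{2k}\sigma_j},\qquad a_k=\frac{\omega}{|z|^{2k}}\Big(j-\nu_j-\frac{\pi_js_{j-1}}{\sigma_j}\Big).$$

Clearly $b_k,c_k\ge0$. By (8), $a_k=0$ if $j<m$. If $j=m$, then (8) and $\gamma\le\mu_m$ give $a_k\ge0$, with equality in Case II. If $j>m$, then $a_k>0$ because $\gamma\le\mu_m\le m$.

With a real number $a_N$ still to be chosen, consider

$$W=\sum_{k=0}^Na_kE_k+\sum_{k=0}^{N-1}\big(b_kE_{k,k+1}+c_kE_{kN}\big)=\sum_{k,l=0}^N\Lambda_{kl}(p_k,r_l).$$

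The real symmetric matrix $\Lambda$ acts by

$$(\Lambda v)_k=a_kv_k+\sum_{l\ne k}w_{kl}(v_k-v_l),$$

where $w_{kl}=w_{lk}$ is the total coefficient of $E_{kl}$ in $W$. Let $a=(a_0,\dots,a_N)^T$, $(Lr)_k=r_k+\omega\sum_{l<k}r_l$ and $G=\Lambda L+L^T\Lambda$. Since $p_k=x_0-(Lr)_k$, for scalar variables we have

$$2W=2x_0\,a^Tr-r^TGr. \tag{13}$$

Finally, put $\hat r=(1,z,\dots,z^N)^T$, $\chi=N\zeta+\delta$ and $e=(0,\dots,0,1)^T$.

**Proposition 5.** *There is a choice of $a_N>0$ for which*

$$a^T\hat r=\chi,\qquad G\hat r=\zeta a+\bar\zeta\chi\bar z^{-N}e. \tag{14}$$

**Proof.** *Step (i): the rows $k<N$ of $\Lambda\hat r$.* Taking imaginary parts in the last identity of (6) gives $y(1-\operatorname{Re}z^j)=\sigma_j+\omega s_{j-1}$. Therefore

$$\frac{y(1-z^j)}{\sigma_j}=\bar\zeta+\frac{\omega s_{j-1}}{\sigma_j}\qquad(1\le j\le m).$$

With $j=N-k$ and $F_{-1}=0$, it follows that

$$\bar z^k(\Lambda\hat r)_k=F_k\bar\zeta-F_{k-1}(\bar\zeta-\omega)+\pi_j\bar\zeta+\omega(j-\nu_j).$$

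Here $F_k-F_{k-1}+\pi_j=1$ and $F_{k-1}=N-j-\gamma+\nu_j$. Hence

$$\bar z^k(\Lambda\hat r)_k=\bar\zeta+\omega(N-\gamma)=\eta,\qquad\text{where }\eta=(N+1)\omega-\zeta. \tag{15}$$

*Step (ii): the last row.* The number $\sum_k\bar z^k(\Lambda\hat r)_k$ is real. By (15), $\bar z^N(\Lambda\hat r)_N$ thus has imaginary part $Ny$. Choose $a_N$ so that its real part is $N+\delta$. Then

$$(\Lambda\hat r)_N=\chi\bar z^{-N}. \tag{16}$$

To check the sign of $a_N$, multiply the last identity of (6) by $-\bar z^j$ and take imaginary parts. For $1\le j\le m$ this gives

$$y\big(|z|^{2j}-\operatorname{Re}z^j\big)+\sigma_j=\omega\sum_{l=0}^{j-1}|z|^{l+j}\sin((j-l)\theta)\le\omega j\sigma_j .$$

So the weight $c_{N-j}$ contributes at most $\pi_j(\omega j-1)$ to the real part of $\bar z^N(\Lambda\hat r)_N$. Likewise, $b_{N-1}$ contributes at most $F_{N-1}(\omega-1)$, and $F_{N-1}=N-\gamma$. The total is at most

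$$\gamma(\omega N-1)+(N-\gamma)(\omega-1)=N-\omega\gamma .$$

Hence $a_N|z|^{2N}\ge\delta+\omega\gamma>0$.

*Step (iii): proof of (14).* By (6),

$$-\eta\bar\zeta\bar z=(\zeta-\omega-N\omega)(\bar\zeta-\omega)=\omega\chi. \tag{17}$$

Since $\omega=\bar\zeta(1-\bar z)$, this says that $\chi(1-1/\bar z)=\eta$. Together with (15) and (16), it gives

$$\sum_{l\ge k}(\Lambda\hat r)_l=\chi\bar z^{-k}\qquad(0\le k\le N).$$

The row sums of $\Lambda$ are the $a_k$, so the case $k=0$ is the first identity in (14). Next, $(L\hat r)_k=\zeta-iyz^k$ by (6), and therefore

$$(G\hat r)_k=\zeta a_k+\bar\zeta(\Lambda\hat r)_k+\omega\sum_{l>k}(\Lambda\hat r)_l .$$

For $k<N$ the last two terms cancel by (17). For $k=N$ we use (16). □

Put $\rho=\rho_0$ and $C=N$ in Case I. Put $\rho=\Phi(y_1)$ and $C=a_N/\rho$ in Case II.

**Proposition 6.** *The quadratic form $\mathcal Q=C(x_0^2-\rho^2r_N^2)-2W$ in the real variables $x_0,r_0,\dots,r_N$ is positive semidefinite.*

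**Proof.** *Step (i): two null vectors.* By (13),

$$\mathcal Q=C\big(x_0-a^Tr/C\big)^2+r^TQr,\qquad Q=G-C^{-1}aa^T-C\rho^2ee^T. \tag{18}$$

We claim that $Q\hat r=0$. In Case I we have $\chi=N\zeta$ and $\rho^2=|\zeta|^2|z|^{-2N}$, so the claim follows from (14). In Case II we have $a=a_Ne$, hence $\chi=a_Nz^N$ and $Q=G-2a_N\rho\,ee^T$. Then (14) gives

$$G\hat r=a_N\big(\zeta z^{-N}+\bar\zeta\bar z^{-N}\big)z^Ne=2a_N\rho z^Ne,$$

as required. Thus the matrix of $\mathcal Q$ annihilates $(x_0,r)=(\chi/C,\hat r)$, and hence its real and imaginary parts.

*Step (ii): removal of the first iterates.* Let $n=N-m$. We show that $\mathcal Q$ is a sum of squares vanishing on these null vectors, plus a form

$$\mathcal Q'=q(x_n,r_n)-C\rho^2r_N^2-2a_NE_N-2\sum_{k=n}^{N-1}\big(b_kE_{k,k+1}+c_kE_{kN}\big), \tag{19}$$

where $q$ is a binary quadratic form whose coefficient of $x_n^2$ is positive. Recall that $a_k=0$ for $n<k<N$. If $n=0$, we simply take $q=Cx_0^2-2a_0E_0$.

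Suppose $n\ge1$, so that we are in Case I. Use $x_0,\dots,x_{N+1}$ as variables, with $r_k=(x_k-x_{k+1})/\omega$. The complex null vector becomes $x_k=\zeta z^k$. For $k<n$, put

$$\ell_k=x_{k+2}-2(\operatorname{Re}z)x_{k+1}+|z|^2x_k,\qquad d_k=\frac{(2-\omega)b_k}{\omega^2|z|^2}\ge0,$$

and let $\mathcal Q'=\mathcal Q-\sum_{k<n}d_k\ell_k^2$. Each $\ell_k$ vanishes on the null vector, so the matrix of $\mathcal Q'$ annihilates it too.

For $k<n$ we have $c_k=0$. The only monomial $x_kx_l$ of $\mathcal Q$ with $l\ge k+2$ is then $x_kx_{k+2}$, with coefficient $2(2-\omega)b_k/\omega^2$. Subtracting $d_k\ell_k^2$ cancels it. Suppose inductively that $\mathcal Q'$ does not involve $x_0,\dots,x_{k-1}$. Then row $k$ of its matrix is supported in columns $k$ and $k+1$. This real row annihilates $(z^k,z^{k+1})$, and $z\notin\mathbb R$, so the row is zero. Hence $\mathcal Q'$ does not involve $x_0,\dots,x_{n-1}$.

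It follows that

$$q=Nx_0^2-2\sum_{k\le n}a_kE_k-\sum_{k<n}\big(2b_kE_{k,k+1}+d_k\ell_k^2\big)$$

depends only on $x_n$ and $x_{n+1}$, or equivalently on $x_n$ and $r_n$. This gives (19).

To find the coefficient of $x_n^2$ in $q(x_n,r_n)$, set every $x_k$ equal to $1$. For $k<n$ we have $F_k=k+1$. Using $\sigma_1=\omega y/|\zeta|^2$ and $|1-z|=\omega/|\zeta|$, we obtain by telescoping

$$N-|1-z|^4\sum_{k<n}d_k=N-\sum_{k<n}\frac{k+1}N\Big(1+\frac1N\Big)^k=(N-n)\Big(1+\frac1N\Big)^n>0 .$$

*Step (iii): the remaining form.* Regard $\mathcal Q'$ as a form in $x_n,r_n,\dots,r_N$. Its matrix has a real null vector with $r_k=\operatorname{Re}z^{k-N}$, for which $r_N=1$. It is therefore enough to prove $\mathcal Q'\ge0$ on the hyperplane $r_N=0$. There $E_N=0$, and completing the square in $x_n$ gives

$$\mathcal Q'=q_0(x_n-q_1r_n)^2+\sum_{k,l=n}^{N-1}Z_{kl}r_kr_l$$

with $q_0>0$ and $Z$ symmetric. The off-diagonal entries of $Z$ are nonpositive, because on this hyperplane

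$$-E_{k,k+1}=(1-\omega)r_k^2-(2-\omega)r_kr_{k+1}+r_{k+1}^2,\qquad -E_{kN}=r_k^2-\omega r_k(r_k+\dots+r_{N-1}).$$

A second real null vector has

$$r_k=-\operatorname{Im}z^{k-N}=|z|^{k-N}\sin((N-k)\theta).$$

It lies in the hyperplane. Its entries $r_n,\dots,r_{N-1}$ are positive since $m\theta\le\pi/2$. The form is block diagonal in the variables $x_n-q_1r_n$ and $(r_n,\dots,r_{N-1})$, so $Z$ annihilates this positive vector. Proposition 2 completes the proof. □

**Corollary 1.** (a) *In both cases, every $\omega$-monotone family satisfies $\rho\|r_N\|\le\|x_0\|$.*

(b) *In Case II, the inequalities $E_{kl}\ge0$ alone imply*

$$\sum_{k<N}(r_k,r_N)\ge\Big(\sum_{j=1}^N\operatorname{Re}z^{-j}\Big)\|r_N\|^2. \tag{20}$$

**Proof.** (a) All weights are nonnegative. Proposition 6 gives $C(\|x_0\|^2-\rho^2\|r_N\|^2)\ge2W\ge0$.

(b) By (18), the matrix $Q=G-2a_N\rho\,ee^T$ is positive semidefinite. Since $a=a_Ne$, formula (13) gives

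$$0\le W-a_NE_N\le a_N\big((x_0-p_N,r_N)-\rho\|r_N\|^2\big).$$

Now use $x_0-p_N=r_N+\omega\sum_{k<N}r_k$ and (10). □

## 6. The Exact Error Estimate

We can now match the three examples with upper bounds.

**Theorem 1.** *Let $\dim H\ge2$, $\lambda>0$, $N\ge1$ and $0<\omega\le1$. For $N\ge2$, let $\omega_N^*$ be given by (9). The least constant in (3), over all critical inequalities (1) and all $u_0\in K$, is as follows.*

(a) *If $\omega\le3/(N+2)$, then*

$$\tau_N(\omega)=\frac1{1+\omega N}.$$

(b) *If $N\ge2$ and $3/(N+2)<\omega<\omega_N^*$, then*

$$\frac1{\tau_N(\omega)}=\min_{y\ge y_0}\ \operatorname{Re}\frac{(1+iy)^{N+1}}{(1-\omega+iy)^N},\qquad y_0=\sqrt{(N+1)\omega(2-\omega)-1}.$$

(c) *If $N\ge2$ and $\omega\ge\omega_N^*$, in particular if $\omega(N+2)\ge10/3$, then*

$$\tau_N(\omega)=\left(\frac{N^N}{\omega(2-\omega)(N+1)^{N+1}}\right)^{1/2}.$$

*In each case the constant is attained by an inequality with a planar constraint set, and every $\omega$-monotone family satisfies $\|r_N\|\le\tau_N(\omega)\|x_0\|$. In case (b), $\tau_N(\omega)$ is strictly larger than the expressions in both (a) and (c).*

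**Proof.** The lower bounds in (a), (b) and (c) are Examples 1, 3 and 2, respectively. The upper bounds in (b) and (c) follow from Corollary 1(a), applied with $x_0=u_0-u^*$ for each $u^*\in\mathcal S$. The last assertion is Proposition 4(b).

It remains to prove the upper bound in (a). We claim that, for $\omega\le3/(N+2)$, every $\omega$-monotone family satisfies

$$\sum_{k<N}(r_k,r_N)\ge N\|r_N\|^2. \tag{21}$$

If $N=1$, the inequality $E_{01}\ge0$ reads $\omega(r_0-r_1,r_1)\ge(1-\omega)\|r_0-r_1\|^2$, which gives (21).

Let $N\ge2$ and $3/(N+2)<\omega'<\omega_N^*$. By (5), the inequalities $E_{kl}\ge0$ remain true for the same vectors $r_k$ when $\omega$ is increased to $\omega'$. Hence (20) holds with $z=1-\omega'/(1+iy_1)$, where $y_1=y_1(\omega')\ge1$ comes from Proposition 4(b).

Let $\omega'$ decrease to $3/(N+2)$. Then $y_1\to\infty$. Otherwise, a finite limit point would satisfy $N\theta\le\beta<\pi/2$ and $\mu_N=(2N+1)/3$, contrary to Proposition 3(c). Thus $z\to1$, and (20) becomes (21).

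Finally, (21) and $E_N\ge0$ give

$$(x_0,r_N)=E_N+\|r_N\|^2+\omega\sum_{k<N}(r_k,r_N)\ge(1+\omega N)\|r_N\|^2 .$$

The Cauchy–Schwarz inequality ends the proof. □

**Example 4** (the choice $\omega=1/2$). For the scheme singled out in [2], case (b) never occurs, and

$$\tau_N(1/2)=\frac2{N+2}\quad(1\le N\le4),\qquad \tau_N(1/2)^2=\frac43\,\frac{N^N}{(N+1)^{N+1}}\quad(N\ge5).$$

The upper bounds use only Definition 1, so they apply to arbitrary nonexpansive maps.

**Corollary 2.** *Let $T$ be a nonexpansive self-map of a convex subset of $H$, with a fixed point $u^*$. If $0<t\le1/2$ and $u_{k+1}=(1-t)u_k+tTu_k$, then*

$$\|u_N-Tu_N\|\le2\tau_N(2t)\,\|u_0-u^*\|.$$

*The constant is optimal for every $t$ in this range and every $N\ge1$.*

**Proof.** Put $\omega=2t$, $x_0=u_0-u^*$ and $r_k=(u_k-Tu_k)/2$. Then

$$4E_{kl}=\|u_k-u_l\|^2-\|Tu_k-Tu_l\|^2,\qquad 4E_k=\|u_k-u^*\|^2-\|Tu_k-u^*\|^2 .$$

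So the family is $\omega$-monotone. Equality is attained by $T=2J-I$ in Examples 1–3. □

The theorem also shows exactly how far the factor $N+1$ in the standard estimate can be improved uniformly in $\omega$.

**Corollary 3.** *For $N\ge1$ and $0<\omega\le1$,*

$$\tau_N(\omega)^2\le\frac1{\omega(2-\omega)(2N+1)},$$

*with equality if and only if $\omega=1/(N+1)$.*

**Proof.** In case (a), which contains $\omega=1/(N+1)$, use the identity

$$(1+\omega N)^2-\kappa(2N+1)=\big(1-\omega(N+1)\big)^2 .$$

In case (c), use $N^N/(N+1)^{N+1}\le4/(9(N+1))$ for $N\ge2$.

In case (b), multiplying all the $r_k$ by $\omega/\omega_N^*$ turns an $\omega$-monotone family into an $\omega_N^*$-monotone one. Hence $\omega\tau_N(\omega)\le\omega_N^*\tau_N(\omega_N^*)$. Since $\gamma<(2N+1)/3$, estimate (12) yields

$$\kappa\,\tau_N(\omega)^2\le\gamma\,\frac{\omega_N^*}{2-\omega_N^*}\,\frac{N^N}{(N+1)^{N+1}}<\frac{10}9\cdot\frac4{9(N+1)}<\frac1{2N+1}.\qquad\square$$

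## 7. Conclusions

We found the best possible residual estimate for the Krasnoselski scheme of [2], for each constant $\omega\in(0,1]$ and each number of steps. For fixed $\omega$, the worst residual equals $1/(1+\omega N)$ while $N\le3/\omega-2$. For large $N$ it is asymptotic to $(\mathrm e\,\omega(2-\omega)N)^{-1/2}$. The extremal problems have linear $A$, quadratic $g$ and $\psi=0$, so smoothness of these data cannot improve the estimate. Together with Lieder's theorem, Corollary 2 gives the exact Krasnoselski–Mann rate in Hilbert spaces for all constant parameters $t\in(0,1)$.

Three questions are not addressed here. The first is the exact residual for relaxation parameters that vary with $k$. The second is its dependence on a positive margin $m_A-\alpha_g$. The third is the exact rate of the semi-implicit scheme of [2, Example 3] when its smallness condition holds with equality.
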